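\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dt}{\Delta t}

\title{Computing Linear State-Space Layers\\ with Products of Small Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Linear State-Space Layer (LSSL) convolves its input with the Krylov function
$(CB,CAB,\dots,CA^{L-1}B)$. Gu et al.\ proved that this filter can be computed in quasi-linear time and
space, and in parallel, whenever the $N\times N$ matrix $A$ is quasiseparable of constant order. Their proof
recursively inverts matrices of rational functions. We replace that recursion with a formula: the generating
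function of the filter is read off from two determinants, and a single Laplace expansion writes each of them
as an entry of a product of $N$ constant-size matrices. Starting from the standard generators of $A$, this
gives a division-free algorithm with $O(N\log^2N+L\log L)$ operations, linear space, and depth
$O(\log^2N+\log L)$. The original argument reaches this operation count only for a subclass. We also give a
short proof of the accompanying theorem on continuous-time memorization, and lower its quasiseparability bound
for classical measures from $3$ to $2$.
\end{abstract}

\section{Introduction}

A basic obstacle to training state-space models on long sequences is the cost of the latent state. Unrolling a
state of size $N$ for $L$ steps produces $NL$ numbers, although the layer needs only the $L$ entries of the
\emph{Krylov function}
\[
  \K_L(A,B,C)=(CB,\,CAB,\,\dots,\,CA^{L-1}B),\qquad
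  A\in\R^{N\times N},\ B\in\R^{N\times1},\ C\in\R^{1\times N}.
\]
Gu et al.~\cite{lssl} address this with structured matrices $A$. Their \emph{memorization theorem}
\cite[Theorem~1 and Corollary~4.1]{lssl} shows that the HiPPO operators, which summarize the history of a
signal, have structured state matrices, and quasiseparable ones for the classical measures. Their
\emph{Krylov theorem} \cite[Theorem~2]{lssl} computes $\K_L$ in $\tilde O(N+L)$ time and space for every
$k$-quasiseparable $A$ with $k$ constant.

The Krylov theorem has the more involved proof, and it is our main subject. The only proof we know in this
generality is the one in \cite[Appendix~E.1]{lssl}, adapted from De Sa et al.~\cite{desa}. It cuts $A$ into
quadrants and applies the Woodbury identity over rational functions. Each cut appends columns to $B$ and
$C^T$, so the problem must be generalized to a batched one whose width grows along the recursion. Each merge
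inverts a matrix of rational functions, whose degrees must be kept under control.

Our approach is to compute determinants in place of inverses. This has three consequences.
\begin{itemize}
  \item \textbf{There is no batched problem.} The vectors $B$ and $C$ are absorbed at the outset into a
  rank-one update.
  \item \textbf{Merging is multiplication.} The determinant is an entry of a product of matrices of fixed size.
  \item \textbf{Degrees simply add.} The factors have linear polynomials as entries, so there are no fractions
  to reduce.
\end{itemize}

\noindent\textbf{Summary of Contributions}
\begin{itemize}
  \item We prove a product formula for quasiseparable determinants (Section~\ref{sec:product}) and deduce the
  Krylov theorem, with fewer logarithmic factors (Section~\ref{sec:krylov}).
  \item We obtain the memorization theorem from one calculation on monomials, and a sharper form of its
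  corollary from one integration by parts (Section~\ref{sec:hippo}).
\end{itemize}
No result of \cite{lssl} or \cite{desa} is used in the proofs.

\section{Technical Background}

We recall how quasiseparable matrices are stored, and then list the textbook facts that the argument needs.

\paragraph{Quasiseparable matrices.}
A matrix is \emph{$k$-quasiseparable} if all submatrices lying strictly on one side of the diagonal have rank
at most $k$. A quasi-linear algorithm cannot read $N^2$ entries, so the matrix must be given in compressed
form. The standard form \cite{eg} computes $y=Mv$ by a forward sweep and a backward sweep:
\begin{equation}\label{eq:sweeps}
  f_i=a_if_{i-1}+q_iv_i,\qquad g_{i-1}=b_ig_i+h_iv_i,\qquad y_i=\ell_if_{i-1}+d_iv_i+r_ig_i
  \qquad(1\le i\le N),
\end{equation}
with $f_0=g_N=0$. Here $a_i,b_i$ are $k\times k$ matrices, $q_i,h_i$ are columns, $\ell_i,r_i$ are rows, and
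$d_i$ is a scalar. These coefficients are called \textbf{generators of order $k$}. Every $k$-quasiseparable
matrix has them (Lemma~\ref{lmm:exist}).

The algorithm of \cite{lssl} works from \textbf{block factors} instead. These are rank-$k$ factorizations of
the off-diagonal blocks that appear when $A$ is halved recursively. Our theorem covers both inputs.

\paragraph{Determinants.}
For invertible $X$, Schur's formula is
$\det\left[\begin{smallmatrix}X&Y\\Z&W\end{smallmatrix}\right]=\det X\cdot\det(W-ZX^{-1}Y)$.
It implies the rank-one identity
\begin{equation}\label{eq:rankone}
  \det(X+BC)=\det X\cdot(1+CX^{-1}B).
\end{equation}
For the \emph{Laplace expansion}, cut the rows of a square matrix into consecutive blocks, and consider all
ways to deal out the columns so that each block becomes square. The determinant is the sum, over these deals,
of the product of the resulting minors times the sign of the permutation that lists the columns block by
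block. These facts hold over any commutative ring.

\paragraph{Model of computation.}
As in \cite{lssl}, arithmetic is exact. Each operation has two inputs, and the constants of the FFT are
available. For $n$ a power of two, the FFT passes between the coefficients of a polynomial of degree less than
$n$ and its values at the $n$-th roots of unity. It takes $O(n\log n)$ operations, $O(n)$ space and depth
$O(\log n)$. The same bounds follow for multiplying polynomials of degree $O(n)$.

\section{Krylov Functions as Matrix Products}

Section~\ref{sec:product} contains the one structural fact that we need. Section~\ref{sec:krylov} turns it
into an algorithm.

\subsection{A Product Formula for the Determinant}
\label{sec:product}

Collect the coefficients of step $i$ of \eqref{eq:sweeps} in the $(2k+1)\times(4k+1)$ matrix
\[
  W_i=\left[\begin{array}{cc|c|cc}
    0&I&-h_i&0&-b_i\\
    \ell_i&0&d_i&0&r_i\\
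    -a_i&0&-q_i&I&0
  \end{array}\right],
  \qquad\text{with columns labeled }(f_{i-1},g_{i-1}\mid v_i\mid f_i,g_i).
\]
Let $S,S'$ range over the $k$-element subsets of $\{1,\dots,2k\}$, and write $[k]=\{1,\dots,k\}$. Let
$W_i(S,S')$ be the square submatrix that keeps the columns \emph{outside} $S$ in the left group, the middle
column, and the columns \emph{inside} $S'$ in the right group. Let $\varepsilon(S)$ be the sign of the
permutation that lists $S$ and then its complement, each in increasing order. The \textbf{transfer matrix}
$T_i$, of size $\binom{2k}{k}$, has entries
\[
  T_i[S,S']=\varepsilon(S')\det W_i(S,S').
\]

\begin{lemma}\label{lmm:product}
If $M$ has the generators \eqref{eq:sweeps} over a commutative ring, then $\det M$ is the $([k],[k])$ entry of
$T_1T_2\cdots T_N$.
\end{lemma}

\begin{proof}
Stack $W_1,\dots,W_N$ so that columns with the same label line up, and drop the columns $f_0$ and $g_N$. This
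gives a square matrix $W$ with columns
\[
  g_0,v_1,f_1,\ \ g_1,v_2,f_2,\ \ \dots,\ \ g_{N-1},v_N,f_N .
\]
Its rows are the equations for these variables in the same order, with $y_i$ in place of $v_i$. The principal
submatrix on the $f$'s and $g$'s is a direct sum of two unitriangular matrices, one for each sweep, so it has
determinant $1$. Its Schur complement is obtained by solving for the $f$'s and $g$'s and substituting into
$y$. By \eqref{eq:sweeps} this complement is $M$. Hence $\det W=\det M$.

Now take the Laplace expansion of $W$ along the blocks $W_i$. In a nonzero term, the column $v_i$ goes to block
$i$. For $0<i<N$, some subset $S_i$ of the $2k$ columns $(f_i,g_i)$ goes to block $i$, and the rest go to block
$i+1$. Block $1$ receives $g_0$ and block $N$ receives $f_N$, which we record as $S_0=S_N=[k]$. Each block
receives $2k+1$ columns, so $|S_i|=|S_{i-1}|=k$. Listing the columns block by block only reorders each group
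$(f_i,g_i)$ internally, with sign $\varepsilon(S_i)$. Since $\varepsilon(S_N)=1$,
\[
  \det W=\sum_{S_1,\dots,S_{N-1}}\ \prod_{i=1}^N\varepsilon(S_i)\det W_i(S_{i-1},S_i)
  =(T_1\cdots T_N)[S_0,S_N].\qedhere
\]
\end{proof}

No generator needs to be invertible. For example, when $k=1$ the transfer matrix is
\[
  T_i=\begin{bmatrix}d_i&-r_iq_i\\ \ell_ih_i&\ a_ib_id_i-a_ir_ih_i-b_i\ell_iq_i\end{bmatrix}.
\]

\subsection{An Efficient Algorithm for the Krylov Function}
\label{sec:krylov}

Applying \eqref{eq:rankone} to $X=I-zA$ over the power series ring $\R[[z]]$ gives
\begin{equation}\label{eq:ratio}
  \sum_{j\ge0}CA^jB\,z^j=\frac{\det(I-zA+BC)-\det(I-zA)}{\det(I-zA)} .
\end{equation}
The algorithm can now be read off. Write down the transfer matrices of the two determinants, multiply them in
a balanced tree, and expand the quotient to $L$ terms.

\begin{theorem}[Krylov theorem]\label{thm:krylov}
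Fix $k$. Let $A\in\R^{N\times N}$ be $k$-quasiseparable, and let $B,C$ be arbitrary.
\begin{enumerate}
  \item[(a)] From generators of order $k$, one can compute $\K_L(A,B,C)$ with $O(N\log^2N+L\log L)$ operations,
  $O(N+L)$ space, and depth $O(\log^2N+\log L)$, without divisions or branching.
  \item[(b)] From block factors, one can compute it in the same depth with $O(N\log^3N)$ additional operations
  and space, allowing divisions and zero tests.
\end{enumerate}
\end{theorem}

The depth $O(\log^2N+\log L)$ is the precise meaning given to ``logarithmic depth'' in
\cite[Appendix~E.1]{lssl}. Appendix~\ref{app:krylov} counts the operations, and Table~\ref{tab:compare}
compares the two proofs.

\begin{table}[t]
\centering\small
\caption{(\textbf{Two proofs of the Krylov theorem.}) The counts are for finding $C(I-zA)^{-1}B$. Both methods
then spend $O(L\log L)$ operations to expand it.}
\label{tab:compare}
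\begin{tabular}{@{}lll@{}}
\toprule
 & Woodbury recursion \cite{desa,lssl} & Product formula\\
\midrule
Matrix entries & rational functions & polynomials\\
Matrix size & grows to $1+k\log N$ & independent of $N$\\
Merge step & low-rank update with an inversion & one product\\
Operations & $N\log^4N$ from block factors & $N\log^3N$ from block factors\\
 & $N\log^2N$ for semiseparable $A$ & $N\log^2N$ from generators, for all $A$\\
Dependence on the constant $k$ & cubic & exponential\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
An LSSL uses the discretized matrices $\overline A=(I-\alpha\dt A)^{-1}(I+(1-\alpha)\dt A)$ and
$\overline B=\dt(I-\alpha\dt A)^{-1}B$. These never have to be formed, because
\[
  C(I-z\overline A)^{-1}\overline B=\dt\,CM(z)^{-1}B,\qquad M(z)=(1-z)I-\dt\,(\alpha+(1-\alpha)z)A .
\]
The proof of Theorem~\ref{thm:krylov} applies with $M(z)$ in place of $I-zA$, after both determinants are
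divided by the nonzero scalar $\det M(0)$.
\end{remark}

\section{Continuous-time Memorization}
\label{sec:hippo}

We turn to the theorem that supplies the structured matrices, in the formal setting of
\cite[Appendix~D.2]{lssl}. This section is independent of the previous one. Its proofs are in
Appendix~\ref{app:hippo}.

\subsection{General Measures}

Let $p_0,p_1,\dots$ be the orthonormal polynomials of a measure $\omega$ on $[-1,1]$. Write
$p=(p_0,\dots,p_{N-1})^T=P\,(1,z,\dots,z^{N-1})^T$. For a continuous input $u$ and a differentiable window
length $0<\theta(t)\le t$, the (fully tilted) HiPPO state is
\begin{equation}\label{eq:state}
  x(t)=\int_{t-\theta(t)}^{t}u(Y)\,p(z)\,\frac{2\,dY}{\theta(t)},\qquad z=1+\frac{2(Y-t)}{\theta(t)} .
\end{equation}
Read the rows of a matrix as the coefficient lists of polynomials $w_0,w_1,\dots$. The matrix has
\emph{recurrence width} at most $s$ \cite{desa} if $\deg w_n\le n$ for $n<s$, and
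$w_n=\sum_{j=1}^s\gamma_{n,j}w_{n-j}$ for $n\ge s$, where $\gamma_{n,j}$ is a polynomial of degree at most $j$.

\begin{theorem}[Memorization theorem]\label{thm:hippo}
For every such measure and window,
\begin{equation}\label{eq:ode}
  \theta\,\dot x=-A_1x+2p(1)\,u(t)-2(1-\theta')\,p(-1)\,u(t-\theta),\qquad
  A_1=P\,(2G_1+\theta'G_2+\theta'I)\,P^{-1},
\end{equation}
where $G_1$ and $G_2$ are the bidiagonal matrices with rows $nz^{n-1}$ and $nz^{n-1}(z-1)$, for $0\le n<N$. The
matrices $P,G_1,G_2$ have recurrence width at most $2$. Moreover, $A_1P$ has recurrence width at most $4$.
\end{theorem}

Equation \eqref{eq:ode} and the width-$2$ factors make up the formal version of \cite[Theorem~1]{lssl}. The
last assertion is additional. It says that the rows of $A_1$ themselves obey a short recurrence when they are
read in the basis $p_n$.

The delayed input $u(t-\theta)$ drops out when $\theta(t)=t$. For sliding windows, Gu et al.\ replace it by
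$p(-1)^Tx(t)$. In both cases the resulting state matrix is $-A/\theta$, where
\begin{equation}\label{eq:closed}
  A=A_1+2(1-\theta')\,p(-1)p(-1)^T .
\end{equation}

\subsection{Classical Measures}

The Jacobi weights $(1-z)^\alpha(1+z)^\beta$, with $\alpha,\beta>-1$, fall under \eqref{eq:state}. The Laguerre
weights $z^\alpha e^{-z}$, with $\alpha>-1$, live on $[0,\infty)$. Their state is
$x(t)=\int_0^tu(Y)\,p(t-Y)\,e^{-c(t-Y)}\,dY$, where the constant $c$ is set by the tilting.

\begin{corollary}\label{cor:classical}
For every Jacobi weight and every window, the matrix \eqref{eq:closed} is $2$-quasiseparable. For every
Laguerre weight, the state matrix is $1$-quasiseparable.
\end{corollary}

The Jacobi bound in \cite[Appendix~D.3]{lssl} is $3$, for constant windows, and it comes from explicit
Gamma-function formulas for the entries. Our proof computes no entries.

\section{Discussion}

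\textbf{Related work.}
The ingredients of the proof are classical: sparse embeddings, transfer matrices, product trees, and Newton
iteration. The contribution is to combine them so that the resolvent recursion is no longer needed.
Appendix~\ref{app:related} gives their sources.

\medskip\noindent\textbf{Limitations.}
Like the original, Theorem~\ref{thm:krylov} treats $k$ as a constant and makes no claim about numerical
stability. Our transfer matrices have size at most $\binom{2k+2}{k+1}$, which is at most $20$ for the matrices
of Corollary~\ref{cor:classical}. For large $k$, the Woodbury recursion is the better algorithm.

Theorem~\ref{thm:hippo} also keeps the scope of its original. It concerns the tilted coefficients
\eqref{eq:state}, and it does not bound the error made in replacing the delayed input. Its proof uses the same
Leibniz rule as \cite{lssl}. The saving there is that one calculation yields both the equation and its
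factorization.

\medskip\noindent\textbf{Conclusion and future work.}
The filter of a quasiseparable LSSL is determined by two products of small polynomial matrices. It would be
interesting to know whether these products can be normalized so that they are accurate in floating point.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{State-space kernels.}
The closest results are \cite[Lemma~6.6]{desa} and \cite[Theorem~2]{lssl}. Later methods simplify the
computation by changing the parameterization. S4 \cite{s4} takes $A$ in diagonal plus low-rank form.
Parnichkun et al.~\cite{rtf} learn the numerator and denominator of the transfer function directly. They also
use the classical identity behind \eqref{eq:ratio} to convert from state-space form, through eigenvalue
computations. Neither method gives a quasi-linear algorithm for an arbitrary quasiseparable input.

\paragraph{Quasiseparable representations.}
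Generators, their construction from off-diagonal column spaces, and their reduction by Gram matrices belong to
standard realization theory \cite{dv,eg}. Appendix~\ref{app:formats} follows that theory, and \cite{psv}
compares the main formats. It is known that a quasiseparable matrix is a Schur complement of a larger banded
matrix \cite{cgr}. Ambikasaran \cite{amb} uses such an embedding to compute semiseparable determinants. This is
the idea in the first half of Lemma~\ref{lmm:product}.

\paragraph{Transfer matrices.}
Recurrences for characteristic polynomials in the case $k=1$ are due to Eidelman, Gohberg and Olshevsky
\cite{ego}. For banded matrices, transfer matrices of minors are classical. Alekseyev and Khomovsky \cite{ak1}
review their history and construct them by Laplace expansion, and in \cite{ak2} they obtain determinant
recurrences for dense structured families by condensation. The second half of Lemma~\ref{lmm:product} applies
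the banded technique to the sweep equations.

\paragraph{Polynomial arithmetic.}
Balanced products of polynomial matrices are a standard tool. F\"urer \cite{furer} uses one to find the
characteristic polynomial of a threshold graph in $O(N\log^2N)$ operations. Saving depth in a power series
division by running several Newton steps pointwise is an idea from parallel polynomial division \cite{bp}.

\paragraph{HiPPO.}
The framework was introduced in \cite{hippo} and extended beyond polynomial bases in \cite{httyh}. St\"ockel
\cite{stoeckel} constructs sliding-window systems for general polynomial bases. Conjugation by $P$ already
appears in \cite{lssl}. The integration by parts in Corollary~\ref{cor:classical} is the usual one for weights
satisfying a Pearson equation. Iserles \cite{iserles} proves rank-two semiseparability for a related Jacobi
differentiation matrix from explicit formulas.

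\section{Krylov Proofs and Algorithms}

\begin{itemize}
  \item Appendix~\ref{app:krylov} proves Theorem~\ref{thm:krylov}.
  \item Appendix~\ref{app:formats} concerns input formats only. It is not needed when generators are given.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:krylov}}
\label{app:krylov}

Put $Q=\det(I-zA)$ and $\widetilde Q=\det(I-zA+BC)$. Both have degree at most $N$, and $Q(0)=1$. By
\eqref{eq:ratio}, we want the first $L$ coefficients of $(\widetilde Q-Q)/Q$.

\paragraph{Forming the factors.}
Generators of $I-zA$ come from those of $A$ on replacing $(\ell_i,d_i,r_i)$ by $(-z\ell_i,\,1-zd_i,\,-zr_i)$.
To add $BC$, give $f_i$ the extra coordinate $\sum_{j\le i}C_jv_j$ and give $g_i$ the extra coordinate
$\sum_{j>i}C_jv_j$. Then append $B_i$ to both output rows and add $B_iC_i$ to the diagonal term. This gives
generators of order $k+1$. In both cases $z$ occurs only in the middle row of $W_i$, and only linearly. So each
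$T_i$ has constant size, has entries of degree at most $1$, and is found in $O(1)$ operations.

\paragraph{Multiplying.}
Multiply adjacent factors in pairs, for $\lceil\log_2N\rceil$ rounds. Round $j$ has $O(N/2^j)$ independent
products of degree at most $2^j$. It therefore takes $O(N\log N)$ operations, $O(N)$ space, and depth
$O(\log N)$. By Lemma~\ref{lmm:product}, we obtain $Q$ and $\widetilde Q$ with $O(N\log^2N)$ operations, $O(N)$
space, and depth $O(\log^2N)$.

\paragraph{Expanding the quotient.}
Let $R$ be any polynomial, let $E=1-QR$, and let $s$ be a power of two. Then
\begin{equation}\label{eq:newton}
  Q\cdot R\,(1+E)(1+E^2)(1+E^4)\cdots(1+E^{s/2})=1-E^s ,
\end{equation}
where the product is empty if $s=1$. Thus an inverse of $Q$ modulo $z^m$ yields an inverse modulo $z^{sm}$.

Let $n$ be the least power of two with $n\ge N$. Start from $R=1$ and $m=1$, and apply \eqref{eq:newton}
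repeatedly with $s=2$, working modulo $z^{2m}$. This gives an inverse $R$ modulo $z^n$, with $\deg R<n$, in
$O(N\log N)$ operations and depth $O(\log^2N)$. The corresponding $E$ has degree less than $2n$.

Now apply \eqref{eq:newton} once more, with $s$ the least power of two such that $sn\ge L$. The first $L$
coefficients of
\[
  (\widetilde Q-Q)\,R\,(1+E)(1+E^2)\cdots(1+E^{s/2})
\]
are the answer, and this polynomial has degree less than $2sn=O(N+L)$. Evaluate $Q,\widetilde Q,R$ at the
$2sn$-th roots of unity, form the product at each point by repeated squaring, and interpolate. This takes
$O((N+L)\log(N+L))$ operations, $O(N+L)$ space, and depth $O(\log(N+L))$.

Adding the three costs proves (a). Part (b) follows from (a) and Lemma~\ref{lmm:convert} below. \qed

\subsection{Obtaining Generators}
\label{app:formats}

We take $d_i=A_{ii}$ and construct the forward sweep, which computes the strictly lower triangular part of $A$.
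The backward sweep is the same construction with the indices reversed. For $0\le i\le N$, let $H_i$ be the
block of $A$ with rows $>i$ and columns $\le i$. For $i\ge1$, let $c_i$ be its last column.

\begin{lemma}\label{lmm:exist}
Every real $k$-quasiseparable matrix has generators of order $k$.
\end{lemma}

\begin{proof}
Choose any $(N-i)\times k$ matrix $U_i$ with the same column space as $H_i$. The block $H_i$ is obtained from
$H_{i-1}$ by deleting the first row and appending $c_i$. So there are $\ell_i,a_i,q_i$ with
\begin{equation}\label{eq:realize}
  U_{i-1}=\begin{bmatrix}\ell_i\\U_ia_i\end{bmatrix},\qquad c_i=U_iq_i .
\end{equation}
For any such choice, induction gives $U_if_i=H_i(v_1,\dots,v_i)^T$. The first row of this identity at index
$i-1$ is $\ell_if_{i-1}=\sum_{j<i}A_{ij}v_j$.
\end{proof}

\begin{lemma}\label{lmm:convert}
For fixed $k$, such generators can be computed from block factors with $O(N\log^3N)$ operations and space, in
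depth $O(\log^2N)$.
\end{lemma}

\begin{proof}
Each level of the halving is already a sweep of dimension $k$. Suppose an interval at that level splits into
$I_0$ and $I_1$, with $A[I_1,I_0]=UV^T$. Reset the state at the start of $I_0$, accumulate $V^Tv_{I_0}$ along
$I_0$, and read it out with the rows of $U$ along $I_1$. Running all levels side by side gives a sweep
$(\hat a_i,\hat q_i,\hat\ell_i)$ of dimension $K=k\lceil\log_2N\rceil$. It remains to reduce $K$ to $k$.

Starting from empty matrices $O_N$ and $R_0$, define
\[
  O_{i-1}=\begin{bmatrix}\hat\ell_i\\O_i\hat a_i\end{bmatrix},\qquad
  R_i=\begin{bmatrix}\hat a_iR_{i-1}&\hat q_i\end{bmatrix},\qquad
  \text{so that } H_i=O_iR_i\text{ and }c_i=O_i\hat q_i .
\]
We compute only the $K\times K$ Gram matrices $F_i=O_i^TO_i$ and $\Gamma_i=R_iR_i^T$. They satisfy
\[
  F_{i-1}=\hat a_i^TF_i\hat a_i+\hat\ell_i^T\hat\ell_i,\qquad
  \Gamma_i=\hat a_i\Gamma_{i-1}\hat a_i^T+\hat q_i\hat q_i^T .
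\]
Maps of the form $X\mapsto aXa^T+c$ are closed under composition, and one composition takes $O(K^3)$ operations
and depth $O(\log K)$. All prefixes of an associative product of $N$ terms can be found with $O(N)$ products in
$O(\log N)$ rounds \cite{lf}. This yields every $F_i$ and $\Gamma_i$.

Over $\R$, the matrices $\Gamma_i$ and $R_i$ have the same column space, and $F_i$ and $O_i$ have the same
kernel. Hence $O_i\Gamma_i$ has the column space of $H_i$, and its columns satisfy the same linear relations as
those of $F_i\Gamma_i$. Find a basis among the columns of $F_i\Gamma_i$. It has at most $k$ members. Let $X_i$
consist of the corresponding columns of $\Gamma_i$, padded with zeros to width $k$. Then $U_i=O_iX_i$ is a
valid choice in Lemma~\ref{lmm:exist}, and the solvable equations \eqref{eq:realize} are equivalent to
\[
  \ell_i=\hat\ell_iX_{i-1},\qquad F_iX_i\,a_i=F_i\hat a_iX_{i-1},\qquad F_iX_i\,q_i=F_i\hat q_i .
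\]
Gaussian elimination finds the bases and then solves these systems, in parallel over $i$, with $O(K^3)$
operations per index and depth $O(K\log K)$. Since $K=O(\log N)$, the stated bounds follow.
\end{proof}

\section{Memorization Proofs}
\label{app:hippo}

Throughout, $\phi(z)=2+\theta'(t)(z-1)$. A prime on a function of $z$ denotes its derivative in $z$.

\subsection{Proof of Theorem~\ref{thm:hippo}}

From \eqref{eq:state} we have $\partial z/\partial t=-\phi(z)/\theta$. Therefore
\[
  \frac{\partial}{\partial t}\,\frac{z^n}{\theta}=-\frac{(\phi z^n)'}{\theta^2},\qquad
  (\phi z^n)'=2\,nz^{n-1}+\theta'\,nz^{n-1}(z-1)+\theta'z^n .
\]
The last polynomial is row $n$ of $2G_1+\theta'G_2+\theta'I$. Multiplying by $P$ gives
\begin{equation}\label{eq:operator}
  (\phi p)'=A_1p,\qquad \frac{\partial}{\partial t}\,\frac{p(z)}{\theta}=-\frac{A_1}{\theta}\cdot\frac{p(z)}{\theta}.
\end{equation}
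The integral \eqref{eq:state} is continuously differentiable in the pair $(t,\theta)$, so the Leibniz rule
applies. By \eqref{eq:operator}, the integrand contributes $-A_1x/\theta$. The endpoints $Y=t$ and
$Y=t-\theta$ have $z=1$ and $z=-1$, and they move with speeds $1$ and $1-\theta'$. They contribute the other
two terms of \eqref{eq:ode}.

The rows of $G_1$ and of $G_2$ satisfy $\deg w_n\le n$, and $w_n=\frac{n}{n-1}\,z\,w_{n-1}$ for $n\ge2$. The
rows of $P$ satisfy the three-term recurrence of orthogonal polynomials. So all three matrices have width at
most $2$.

For the last assertion, let $\mathbf p=(p_0,p_1,\dots)^T$ be the whole sequence. The three-term recurrence reads
$(J-z)\mathbf p=0$, where $J$ is tridiagonal with nonzero superdiagonal. Multiplying by $\phi$ and
differentiating gives $(J-z)w=\phi\mathbf p$ for $w=(\phi\mathbf p)'$. Hence $(J-z)^2w=0$. Row $n-2$ of this
identity expresses $w_n$ in terms of $w_{n-1},\dots,w_{n-4}$, with coefficients of degree at most $1,2,1,0$.
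Also $\deg w_n\le n$, and by \eqref{eq:operator} the rows of $A_1P$ are $w_0,\dots,w_{N-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:classical}}

Every submatrix strictly below the diagonal lies in a block with rows $n\ge m$ and columns $j<m$, for some $m$.
We let this block act on polynomials $f$ of degree less than $m$, through their coordinates in the basis $p_j$.

\paragraph{Jacobi.}
The matrix $A_1$ is lower triangular, so the submatrices of \eqref{eq:closed} strictly above the diagonal have
rank at most $1$. By \eqref{eq:operator} and orthonormality, the lower block sends $f$ to the vector with entries
\[
  \int_{-1}^1(\phi p_n)'f\,\omega\,dz+2(1-\theta')\,p_n(-1)f(-1),\qquad n\ge m .
\]
Suppose that $f(1)=f(-1)=0$. Then the second term vanishes. Moreover $f\omega$ tends to $0$ at both endpoints,
and $(f\omega)'=\tilde f\omega$, where
\[
  \tilde f=f'-\frac{\alpha f}{1-z}+\frac{\beta f}{1+z}
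\]
is a polynomial of degree at most $m-2$. Integration by parts turns the first term into
$-\int p_n\,\phi\tilde f\,\omega\,dz$. This is zero because $\deg(\phi\tilde f)<m\le n$. The block therefore
vanishes on a subspace of codimension at most $2$, so its rank is at most $2$.

\paragraph{Laguerre.}
The Leibniz rule gives $\dot x=(D-cI)x+p(0)u$, where $p'=Dp$ and $D$ is strictly lower triangular. The lower
block sends $f$ to the entries $\int_0^\infty p_n'f\,\omega\,dz$, for $n\ge m$. If $f(0)=0$, then $f\omega$
tends to $0$ at both ends, and $(f\omega)'=\tilde f\omega$ with $\tilde f=f'+\alpha f/z-f$ of degree less than
$m$. The same integration by parts gives zero, so the rank is at most $1$. \qed

\end{document}
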